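# How accurately can the one-dimensional total variation prior recover edges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery of a function on an interval from a linear measurement in Gaussian white noise of level $\sigma$ is studied, for forward maps that smooth by $\beta\ge0$ derivatives. Lassas and Siltanen proved that the suitably scaled total variation prior turns Gaussian when the mesh is refined with the data held fixed. Here the uniform mesh and the regularization parameter may both depend on $\sigma$, and the smallest possible mean square error of the conditional mean estimate is determined up to constants. Over a ball of functions of bounded variation it is $\sigma^r$, with $r=(8\beta+6)/(8\beta^2+12\beta+5)$. This beats every linear method, and no difference prior whose potential $V$ is convex with $V(\sqrt t)$ concave does better. For direct measurements $r=6/5$, short of the minimax exponent $4/3$, and the smallest error for one fixed step function is $\sigma^{4/3}$. These rates determine the order of the number of mesh points: finer meshes are worse for every regularization parameter.

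## 1. Introduction

Let $f$ be an unknown function on $[0,1]$ that may have jumps. We want to recover it from

$$m=Af+\sigma\varepsilon, \tag{1.1}$$

where $A$ is linear, $\varepsilon$ is Gaussian white noise and $0<\sigma\le1$. In computational Bayesian inversion $f$ is modelled by a random piecewise linear function $u$ with $n$ free nodal values. The *total variation* (TV) *prior* has density proportional to $\exp(-\alpha_n\|u'\|_{L^1})$. The mode of the resulting posterior distribution is the TV regularized solution [20]. Its mean $\hat u$ is the *conditional mean* (CM) estimate.

Lassas and Siltanen [14] fixed a finite measurement and let $n\to\infty$. They found that the prior has a nontrivial limit for $\alpha_n$ proportional to $\sqrt{n+1}$, and that this limit is a Brownian bridge. The limiting CM estimate is therefore linear and blurs edges. This finding led to Besov priors [13] and Cauchy difference priors [18]. Yet, as noted in [14], the TV prior does preserve edges in computations on a fixed mesh. A coarse mesh cannot represent an edge, and a fine one makes the prior Gaussian. We ask how much can be achieved in between.

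We measure accuracy by $\mathbb E\|\hat u-f\|_{L^2}^2$ and allow $n$ and $\alpha_n$ to depend on $\sigma$ and $A$, but not on the data. The operator $A$ is assumed to smooth by $\beta$ derivatives in the sense of Definition 2.1. Put $q=2\beta+1$. Theorems 4.1 and 5.1 treat all the $p$-variation priors of [14], $1\le p\le2$. They show that the smallest worst-case error over a ball of functions of bounded variation (BV) has order

$$\sigma^{r},\qquad r=\frac{4q+2p}{2q^2+2pq+p}. \tag{1.2}$$

For $p=2$ the exponent is $1/(\beta+1)$, which no linear method can exceed. For $p<2$ it is strictly larger, but it is attained only if $n$ has order $\sigma^{-r}$. The whole gain is lost once $n\ge\sigma^{-2/(\beta+1)}$. The lower bound for $p=1$ also covers the Huber potential, the usual smoothings of TV, and sums of TV and quadratic difference penalties.

For $A=I$, Theorem 6.1 gives a two-sided error formula for the step function used in the computations of [14]. For the TV prior and $A=I$, the following orders result.

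| Unknown | Smallest error | Attained with |
|---|---|---|
| Worst case in a BV ball | $\sigma^{6/5}$ | $n\asymp\sigma^{-6/5}$, $\alpha_n\asymp n^{2/3}$ |
| Indicator of $[1/3,2/3]$ | $\sigma^{4/3}$ | $n\asymp\sigma^{-4/3}$, $\alpha_n\asymp n^{3/4}$ |

The minimax error over a BV ball has order $\sigma^{4/3}$ [10], and TV regularization attains this order in the corresponding regression problem [17]. So the CM estimate for the TV prior can beat all linear methods, but no uniform mesh and no parameter make it minimax.

The closest earlier results concern Laplace priors on wavelet coefficients. Upper bounds for these are given in [1, 2], a lower bound for Gaussian priors in [2], and matching bounds for direct measurements in [9]. The last of these uses the product structure of the posterior, which is absent here. That a single Laplace scale cannot suit both small and large coordinates was shown for sparse vectors in [7], and observed numerically for differences in [21]. Qualitative properties of the TV conditional mean on a fixed mesh are established in [15, 6]. A joint limit in mesh and noise is studied for Gaussian difference priors in [12]. We know of no earlier determination of the best rate for the TV prior with a free mesh.

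Section 2 contains the definitions, and section 3 the estimates for the posterior on which all proofs rest. The lower bound is proved in section 4 and attained in section 5. Section 6 treats the step function.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These constants, like $c$ and $C$, depend only on $\beta$ and the number $C_A$ below. Euclidean norms and cardinalities are denoted by $|\cdot|$, and other Hilbert space norms by $\|\cdot\|$.

## 2. Difference priors and their posterior distribution

Functions on $[0,1]$ are extended by zero, and $\|\cdot\|_s$ is the norm of $H^s(\mathbb R)$.

**Definition 2.1 (Measurement of order $\beta$)** *Let $X$ be a real separable Hilbert space, $\varepsilon$ white noise on $X$, and $\beta\ge0$. We assume that $A:L^2(0,1)\to X$ satisfies*

$$C_A^{-1}\|v\|_{-\beta}\le\|Av\|\le C_A\|v\|_{-\beta},\qquad \|A^*Av\|\le C_A\|v\|_{-2\beta}.$$

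*We put $q=2\beta+1$ and $k=\lceil q\rceil$.*

The identity has order zero. Convolution into $L^2(\mathbb R)$ has order $\beta$ if the modulus of the Fourier transform of its kernel is comparable to $(1+\xi^2)^{-\beta/2}$.

**Definition 2.2 (The space $Y_n$)** *Let $N=n+1\ge2$. The cells are the intervals $I_j=[(j-1)/N,j/N]$, $1\le j\le N$. The space $Y_n$ consists of the continuous functions that are linear on each cell and vanish at $0$ and $1$. The increment of $u$ over $I_j$ is $D_ju$, and $Du=(D_ju)_{j=1}^N$.*

Let $\chi_j$ be the ramp on $[0,1]$ that equals $0$ to the left of $I_j$, equals $1$ to its right, and is linear on $I_j$. Then $u=\sum_j(D_ju)\chi_j$ for $u\in Y_n$.

**Definition 2.3 (Difference prior)** *Let $\mathcal V$ be the set of even convex functions $V\not\equiv0$ on $\mathbb R$ such that $V(0)=0$ and $t\mapsto V(\sqrt t)$ is concave. The scale $b>0$ of $V$ is defined by $V(b)=1$. For $1\le p\le2$, let $\mathcal V_p$ consist of the $V\in\mathcal V$ with $V(tb)\ge t^p$ for $t\ge1$. The prior $\Pi$ is the probability measure on $Y_n$ with density proportional to $\exp(-\sum_jV(D_ju))$.*

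The concavity condition is familiar from edge-preserving regularization [11]. By convexity, $\mathcal V_1=\mathcal V$. The $p$-variation prior of [14] has $V(x)=\alpha_nN^{p-1}|x|^p$, which lies in $\mathcal V_p$.

Every $V\in\mathcal V$ is $C^1$ on $(0,\infty)$, where $V'$ is nondecreasing and $V'(x)/x$ is nonincreasing. Hence, for $x,t>0$,

$$V(x)\le xV'(x)\le2V(x),\qquad \min(t,t^2)\le \frac{V(tx)}{V(x)}\le\max(t,t^2). \tag{2.1}$$

Concavity and subadditivity of $V(\sqrt t)$ give, for all real $x$ and $z$,

$$V(x+z)+V(x-z)\le2V(x)+2V(z). \tag{2.2}$$

**Definition 2.4 (Posterior distribution and error)** *Let $y$ be the orthogonal projection of $m/\sigma$ onto $X_n=AY_n$. The posterior and the CM estimate are*

$$\nu(du)\propto\exp\big(-\tfrac12\|Au/\sigma-y\|^2\big)\,\Pi(du),\qquad \hat u=E_\nu u.$$

*The error is $R(f)=\mathbb E\|\hat u-f\|^2$, where $\mathbb E$ averages over the noise in (1.1). Let $\mathcal B$ be the set of functions on $\mathbb R$ that vanish outside $(0,1)$ and have total variation at most $2$. Put $R(\mathcal B)=\sup_{f\in\mathcal B}R(f)$ and $f_*=1_{[1/3,2/3]}\in\mathcal B$.*

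Three numbers govern the error:

$$K=\max\Big\{1,\big(b\sqrt N/\sigma\big)^{1/(\beta+1)}\Big\},\qquad L=\frac NK,\qquad \gamma=\sigma\sqrt N K^\beta .$$

They satisfy

$$b^2\le\frac{\sigma^2K^q}{L}=\frac{\gamma^2}{L^2}, \tag{2.3}$$

with equality if $b\sqrt N\ge\sigma$, in particular if $K>1$. Roughly speaking, a Gaussian prior with increments of size $b$ would resolve $K$ frequencies and smooth over $L$ cells. Increments of that size can climb to height $\gamma$ within $L$ cells. A unit jump therefore feels the tails of $V$ only when $\gamma\lesssim1$.

We use the following standard facts.

**(F1)** Marginals of log-concave functions are log-concave [19].

**(F2)** A real random variable $d$ with log-concave density $\rho$ satisfies $P(d\le Ed)\ge1/e$ and $\max\rho\asymp(\operatorname{Var}d)^{-1/2}$ [16]. A seminorm $W$ of a log-concave random vector satisfies $EW^2\lesssim(EW)^2$ [3].

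**(F3)** Let $H=E_\nu\log(d\nu/d\Pi)$. Then $E_\nu W\le H+\log E_\Pi e^W$ for every $\nu$-integrable $W$ [4].

**(F4)** A Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le E|\nabla F|^2$ and $P(|F-EF|>t)\le2\exp(-t^2/(2\operatorname{Lip}(F)^2))$. If the increments of one centred Gaussian process have smaller variances than those of another, then its expected maximum is smaller [4].

## 3. Estimates for the posterior distribution

Throughout this section $V\in\mathcal V$ and $N\ge k+2$.

### 3.1. Approximation

A function is *$h$-balanced* if it is a finite sum of functions that are supported on non-overlapping subintervals of $[0,1]$ of length at most $h$, and are each orthogonal to the polynomials of degree less than $k$.

**Lemma 3.1** *Let $0<h\le1$.*

*(i) If $v$ is continuous on $\mathbb R$, supported in $[0,1]$ and piecewise linear with knots in $h\mathbb Z$, then $\|v\|\lesssim h^{-\beta}\|Av\|$.*

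*(ii) If $\phi$ is $h$-balanced, then $\|A\phi\|\lesssim h^\beta\|\phi\|$ and $\|A^*A\phi\|\lesssim h^{2\beta}\|\phi\|$.*

*(iii) Let $c\in\mathbb R^N$ be supported on $\ell$ consecutive indices, with $\sum_jc_jQ(j)=0$ for all polynomials $Q$ of degree at most $k$. Then $\sum_jc_j\chi_j$ lies in $Y_n$, is supported on the corresponding cells, and is $(\ell/N)$-balanced.*

*(iv) Let $f\in\mathcal B$ vanish outside $(0,Mh)\subset(0,1)$, where $M\ge k+1$ is an integer. There is a function $g$ as in (i), with total variation $\lesssim1$, such that $\|f-g\|^2\lesssim h$ and $\|A(f-g)\|^2\lesssim h^q$.*

**Proof.** (i) The Fourier transform of $v$ is a $2\pi/h$-periodic function times $\sin^2(h\xi/2)/(h\xi/2)^2$. So a fixed fraction of its squared norm lies in $|\xi|\le\pi/h$.

(ii) Test $\phi$ against a function in $H^k(\mathbb R)$, subtracting a Taylor polynomial on each interval. This gives $\|\phi\|_{-k}\lesssim h^k\|\phi\|$. Now apply $\|\phi\|_{-s}\le\|\phi\|^{1-s/k}\|\phi\|_{-k}^{s/k}$ with $s=\beta$ and $s=2\beta$.

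(iii) The first two claims follow from $\sum c_j=0$. For $\phi=\sum c_j\chi_j$ and $\deg Q\le k$ we have $\int\phi Q'=-\sum_jc_jN\int_{I_j}Q$. This vanishes because $\int_{I_j}Q$ is a polynomial in $j$ of degree at most $k$.

(iv) Group the $M$ intervals of length $h$ into blocks of $k+1$ to $2k+1$ intervals. Let $v_B$ be the variation of $f$ on the block $B$, so that $\sum v_B\le2$. On $B$, the nodal interpolant of $f$ differs from $f$ by at most $v_B$.

Add to the interpolant a combination of the first $k$ hat functions supported in $B$, chosen to cancel the first $k$ moments of the error on $B$. This linear system is invertible, since convolution with a hat function is a bijection on polynomials of degree less than $k$, and such a polynomial is determined by $k$ values. By scaling, the coefficients are $O(v_B)$. The resulting $g$ has variation $\lesssim1$, and $\|f-g\|^2\lesssim h\sum v_B^2\lesssim h$. Finally apply (ii). **Q.E.D.**

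### 3.2. Mean increments and mean forces

Define the following functions of the data:

$$\mu_j=E_\nu D_ju=D_j\hat u,\qquad \lambda_j=E_\nu|D_ju|,\qquad \theta_j=E_\nu V'(D_ju).$$

We call $\theta_j$ the *force* in the cell $I_j$. Put $b_0=\min(b,\sigma N^{q/2})$, so that $b_0=b$ when $K\le N$.

**Lemma 3.2** *The following hold for all data and all $j$.*

*(i) If $\lambda_j\ge100b$, then $\theta_j\mu_j>0$, $|\mu_j|\ge\lambda_j/2$ and $|\theta_j|\ge0.9\,V'(\lambda_j/100)\ge0.9/b$.*

*(ii) If $\theta_j\ge0.8\,V'(1000b)$, then $\mu_j\gtrsim b_0$.*

*(iii) With $\kappa=C/b_0^2$, we have $E_\nu V(D_ju+a)\le E_\nu V(D_ju)+\theta_ja+\kappa a^2/2$ for all $a\in\mathbb R$.*

**Proof.** By (F1), the variable $d=D_ju$ has density $\rho=e^{-V-U}$ with $U$ convex. We first show that

$$\rho\lesssim1/b_0. \tag{3.1}$$

Place the coefficients $(-1)^i\binom{k+1}{i}$ on $k+2$ consecutive indices that include $j$. Lemma 3.1(ii) and (iii) give $\phi\in Y_n$ with these increments and $\|A\phi\|^2\lesssim N^{-q}\le\sigma^2/b_0^2$. By (2.1) and (2.2), the posterior density $\pi$ satisfies

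$$\pi(u+z\phi)\,\pi(u-z\phi)\gtrsim\pi(u)^2\qquad\text{for }|z|\le b_0.$$

Thus $\int\pi(u+z\phi)\,dz\gtrsim b_0\pi(u)$. So the conditional density of $z$ on each line parallel to $\phi$ is $\lesssim1/b_0$. Since $|D_j\phi|\ge1$, (3.1) follows.

(i) We drop the index $j$. For every $x$,

$$\rho(x)\,E|d-x|\le1.$$

To see this, compare $\rho$ on each side of $x$ with the exponential function that has the same mass and the same value at $x$. By log-concavity, $\rho$ lies first above and then below it. Therefore $\rho(x)E|d-x|\le P(d>x)^2+P(d<x)^2\le 1$. In particular $\rho(x)\le1/(\lambda-|x|)$ for $|x|<\lambda$.

After a reflection we may assume that $U$ is nonincreasing on $(-\infty,0]$. Then $\rho\le e^{-V}/\lambda$ on that half-line, and (2.1) gives

$$P(d<0)\le\frac{2b}\lambda,\qquad E[|d|;d<0]\le\frac{2b^2}\lambda,\qquad E[|V'(d)|;d<0]\le\frac1\lambda.$$

It follows that $\mu\ge\lambda-4b^2/\lambda\ge\lambda/2$. Also $P(d>\lambda/100)\ge1-2/100-1/99>0.96$. Since $V'(\lambda/100)\ge1/b\ge100/\lambda$, we obtain $\theta\ge0.95\,V'(\lambda/100)$.

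(ii) By (i) we may assume $\lambda<100b$. For $x>0$ we have $V'(x)\le V'(1000b)(1+x/(1000b))$. Thus $\theta\le V'(1000b)(P(d>0)+0.1)$, and so $P(d>0)\ge0.7$. By (F2), $P(0<d\le\mu)\ge0.06$. Now use (3.1).

(iii) The measure $V''$ has mass at most $4/b$ on $[-b,b]$ and density at most $2/b^2$ elsewhere. By (3.1), the second derivative of $a\mapsto EV(d+a)$ is $\lesssim b_0^{-2}$. **Q.E.D.**

For $x\in\mathbb R^N$ and $y\in X_n$ define

$$\Phi(x,y)=-\log\int_{Y_n}\exp\Big(-\tfrac12\|Au/\sigma-y\|^2-\sum_jV(D_ju+x_j)\Big)du.$$

This function is jointly even, and it is jointly convex by (F1). A translation in the integral shows that

$$\Phi(x+D\phi,y)=\Phi(x,y+A\phi/\sigma),\qquad\phi\in Y_n. \tag{3.2}$$

Jensen's inequality under $\nu$, together with Lemma 3.2(iii), gives

$$\Phi(a,y)\le\Phi(0,y)+\theta\cdot a+\tfrac\kappa2|a|^2, \tag{3.3}$$

$$\Phi(0,y+z)\le\Phi(0,y)+\langle y-A\hat u/\sigma,z\rangle+\tfrac12\|z\|^2. \tag{3.4}$$

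Differentiation under the integral shows that the derivative of $\hat u(y)$ in the direction $z$ is $\sigma^{-1}\operatorname{Cov}_\nu(u,\langle Au,z\rangle)$.

**Lemma 3.3** *For $\phi\in Y_n$,*

$$\theta\cdot D\phi=\frac{\langle y-A\hat u/\sigma,A\phi\rangle}{\sigma}=\frac{\langle f-\hat u,A^*A\phi\rangle}{\sigma^2}+\frac{\langle\varepsilon,A\phi\rangle}\sigma, \tag{3.5}$$

$$\sigma^2\|A\phi\|^2-\kappa\sigma^4|D\phi|^2\le\operatorname{Var}_\nu\langle Au,A\phi\rangle\le\sigma^2\|A\phi\|^2. \tag{3.6}$$

*As functions of $y$, the vectors $A\hat u/\sigma$ and $y-A\hat u/\sigma$ are $1$-Lipschitz, and $\theta$ is $\sqrt\kappa$-Lipschitz.*

Identity (3.5) is the averaged optimality condition of [6]. Non-expansiveness of the TV conditional mean appears in [15]. The lower bound in (3.6) is of the kind used for anharmonic lattices in [5].

**Proof.** By convexity, (3.3) and (3.4), the function $\Phi$ is differentiable at $(0,y)$ with gradient $(\theta,\,y-A\hat u/\sigma)$. So (3.5) follows from (3.2).

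The smooth convex function $t\mapsto\Phi(0,y+tA\phi/\sigma)$ has second derivative

$$\sigma^{-2}\|A\phi\|^2-\sigma^{-4}\operatorname{Var}_\nu\langle Au,A\phi\rangle$$

at zero. By (3.2) and (3.3) this is at most $\kappa|D\phi|^2$, which proves (3.6). Hence the Jacobian of $A\hat u/\sigma$ is symmetric with spectrum in $[0,1]$, which gives the first two Lipschitz bounds.

Convexity at $(0,y')$ and (3.4) give $\Phi(a,y)\ge\Phi(0,y)+\theta(y')\cdot a-\|y-y'\|^2/2$. Compare this with (3.3) at $a=(\theta(y')-\theta(y))/\kappa$ to obtain the last claim. **Q.E.D.**

### 3.3. Relative entropy

Let $\Lambda(t)=\log\big(\int e^{tx-V(x)}dx\big/\int e^{-V(x)}dx\big)$. By symmetry and (2.1), $\Lambda(t)\lesssim b^2t^2$ for $b|t|\le1/2$. Recall that $H$ is the relative entropy of $\nu$ with respect to $\Pi$.

**Lemma 3.4** *For $t\in\mathbb R^N$ we have $E_\Pi e^{t\cdot Du}\lesssim\exp\sum_j\Lambda(t_j)$. Consequently, for all data,*

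$$t\cdot\mu\le H+\sum_j\Lambda(t_j)+C. \tag{3.7}$$

**Proof.** We may assume that all $\Lambda(t_j)$ are finite. Take independent variables with densities $\rho_j(x)\propto e^{t_jx-V(x)}$, and let $p_t$ be the density of their sum. Under $\Pi$, the increments have the law of these variables for $t=0$, conditioned to have sum zero. Thus

$$E_\Pi e^{t\cdot Du}=e^{\sum\Lambda(t_j)}\,p_t(0)/p_0(0).$$

By (2.2), $\rho_j(x+z)\rho_j(x-z)\ge e^{-2}\rho_j(x)^2$ for $|z|\le b$. So $\rho_j\lesssim1/b$, and each variable has variance $\gtrsim b^2$. The density $p_0$ is even and has variance $\asymp Nb^2$. By (F2), $p_t(0)\lesssim1/(b\sqrt N)\asymp p_0(0)$. Finally, (3.7) follows from (F3). **Q.E.D.**

**Lemma 3.5** *Let $K\le N$ and $J\subset\{1,\dots,N\}$. There is a random vector $\zeta\in\mathbb R^N$ that vanishes on $J$, satisfies $b|\zeta_j|\le1/4$ and $\mathbb E|b\zeta|^2\lesssim K$, and has the following property. For all $f\in L^2(0,1)$ and $g\in Y_n$,*

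$$\mathbb E\Big[H-\zeta\cdot\mu+\frac{\|A(\hat u-f)\|^2}{4\sigma^2}\Big]\le\mathcal E(g)+\frac{\|A(f-g)\|^2}{\sigma^2}+C(K+|J|), \tag{3.8}$$

*where $\mathcal E(g)=\min\{\sum_jV(D_jg),\ \kappa|Dg|^2\}$. In particular,*

$$\mathbb EH+\sigma^{-2}\,\mathbb E\|A(\hat u-f)\|^2\lesssim\mathcal E(g)+\sigma^{-2}\|A(f-g)\|^2+K. \tag{3.9}$$

**Proof.** For $1\le M\le N$, let $F_M$ be the image under $A$ of the piecewise polynomials of degree less than $k$ on $M$ equal intervals. A ramp $\chi_j$ is constant on all but at most two of these intervals. Subtracting its $L^2$ projection and using Lemma 3.1(ii), we get

$$\dim F_M\le kM,\qquad \operatorname{dist}(A\chi_j,F_M)^2\lesssim M^{-q}. \tag{3.10}$$

**Splitting the noise.** Let $P$ be the orthogonal projection onto $F_{\lceil K\rceil}+\operatorname{span}\{A\chi_j:j\in J\}$. The Gaussian variables $\xi_j=\langle\varepsilon,(I-P)A\chi_j\rangle/\sigma$ vanish for $j\in J$. By (3.10) and (2.3), their variances are $\lesssim\sigma^{-2}K^{-q}\le1/(b^2L)$. Put $\zeta_j=\xi_j1_{\{b|\xi_j|\le1/4\}}$. Then

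$$\mathbb E\zeta=0,\qquad \mathbb E|b\zeta|^2\lesssim K,\qquad \mathbb E(\xi_j-\zeta_j)^2\lesssim\sigma^{-2}K^{-q}e^{-cL}.$$

For $v\in Y_n$, Lemma 3.1(i) gives $|Dv|\lesssim\sqrt N\|v\|\lesssim N^{q/2}\|Av\|$. Therefore

$$\frac{\langle\varepsilon,Av\rangle}\sigma\le\zeta\cdot Dv+\eta\frac{\|Av\|}\sigma,\qquad \eta=\|P\varepsilon\|+C\sigma N^{q/2}|\xi-\zeta|, \tag{3.11}$$

and $\mathbb E\eta^2\lesssim K+|J|+KL^{q+1}e^{-cL}\lesssim K+|J|$.

**The normalizing constant.** Let $\Xi=Au/\sigma$ with $u\sim\Pi$, and put $Z(z)=E\exp(-\|\Xi-z\|^2/2)$. We claim that $-\log Z(0)\lesssim K$. The argument uses the link between small balls and quantization, as in [8].

By Lemma 3.4, the covariance of $Du$ under $\Pi$ is at most $Cb^2I$. By (3.10) and (2.3), the eigenvalues $\tau_1\ge\tau_2\ge\cdots$ of the covariance of $\Xi$ satisfy $\sum_i\tau_i\lesssim K^{q+1}$ and $\sum_{i>kM}\tau_i\lesssim K^{q+1}M^{-q}$. Hence $\tau_i\lesssim(K/i)^{q+1}$.

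Partition $X_n$ according to the integer parts of the first $M=\lceil K\rceil$ principal coordinates, and let $\Omega(z)$ be the part containing $z$. The function $Z$ is even and log-concave, so it is largest at zero. By Jensen's inequality,

$$-\log Z(0)\le-\log Z(z)\le-\log P(\Xi\in\Omega(z))+\tfrac12E\big[\|\Xi-z\|^2\,\big|\,\Xi\in\Omega(z)\big].$$

Average over $z$ with the law of $\Xi$. The first term becomes the entropy of the integer parts, which is $\lesssim\sum_{i\le M}\log(2+\tau_i)\lesssim K$. The second becomes at most $M/2+2\sum_{i>M}\tau_i\lesssim K$. This proves the claim.

**Comparison with $g$.** The density $d\nu/d\Pi$ is proportional to $e^{\mathcal L}$, where

$$\mathcal L(u)=\langle\varepsilon,A(u-g)\rangle/\sigma-\|A(u-f)\|^2/(2\sigma^2).$$

Substitute $u=g+v$ in $E_\Pi e^{\mathcal L}$, and apply Jensen's inequality under the symmetric posterior $\nu_0$ that belongs to $y=0$. The terms linear in $v$ have mean zero. By (2.2) and Lemma 3.2(iii), the $\nu_0$-mean of $\sum_j[V(D_jv+D_jg)-V(D_jv)]$ is at most $\mathcal E(g)$. (A similar symmetrization is used in [1].) Hence

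$$-\log E_\Pi e^{\mathcal L}\le CK+\mathcal E(g)+\|A(f-g)\|^2/(2\sigma^2).$$

Since $\mathcal L$ is concave, $H\le\mathcal L(\hat u)-\log E_\Pi e^{\mathcal L}$. Apply (3.11) to $v=\hat u-g$ and use

$$\eta\|A(\hat u-g)\|/\sigma\le2\eta^2+\big(\|A(\hat u-f)\|^2+\|A(f-g)\|^2\big)/(4\sigma^2).$$

Taking expectations gives (3.8). They are finite because $\hat u$ is Lipschitz in $y$.

For (3.9), take $J=\emptyset$. By (3.7) with $t=2\zeta$, we have $\zeta\cdot\mu\le H/2+C(1+|b\zeta|^2)$. **Q.E.D.**

For $f=f_*$ and $K\le N$ it follows that

$$\mathbb EH+\sigma^{-2}\,\mathbb E\|A(\hat u-f_*)\|^2\lesssim K+\sigma^{-2}K^{-q}. \tag{3.12}$$

Indeed, if $K$ is bounded by a constant, take $g=0$ in (3.9). Otherwise take $g$ from Lemma 3.1(iv) with $h=\lceil L\rceil/N$. Then $|Dg|^2\lesssim1/L$, and $\kappa/L\asymp\sigma^{-2}K^{-q}$ by the equality case of (2.3).

## 4. Lower bound for the CM estimate

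**Theorem 4.1** *Let $A$ have order $\beta$, let $1\le p\le2$, and let $r$ be given by (1.2). For all $0<\sigma\le1$, $N\ge2$ and $V\in\mathcal V_p$,*

$$R(\mathcal B)\gtrsim\frac1N+\min\big\{\sigma^{1/(\beta+1)},\ \sigma^r(N\sigma^r)^s\big\}\gtrsim\sigma^r,\qquad s=\frac{q(2-p)}{2q^2+3pq-2q+p}. \tag{4.1}$$

For $p<2$ we have $s>0$ and $r>1/(\beta+1)$. So an error of order $\sigma^r$ as $\sigma\to0$ forces $N\asymp\sigma^{-r}$. The two terms in the minimum agree at $N=\sigma^{-2/(\beta+1)}$. The proof uses only step functions with at most $k+3$ jumps.

We deduce Theorem 4.1 from the next result, whose proof occupies sections 4.1–4.3.

**Theorem 4.2** *Let $\omega=(2-p)/(q+p-1)$. There are constants $C_0,\Gamma\ge1$ such that the following hold for all $V\in\mathcal V_p$.*

*(i) $R(f_*)\gtrsim1/N$.*

*(ii) If $K_0=\min(K,N)\ge C_0$, then $R(f)\gtrsim\sigma^2K_0^q$ for every $f\in L^2(0,1)$.*

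*(iii) If $K\le N$ and $\gamma\ge\Gamma$, then $R(f_*)\gtrsim1/K$.*

*(iv) If $K\le N$ and $\gamma\le\Gamma$, then $R(\mathcal B)\gtrsim\gamma^\omega/K$.*

**Proof.** (Theorem 4.1) Write $R=R(\mathcal B)$. If $K>N$, then (i) and (ii) give $R\gtrsim1/N+\sigma^2N^q\gtrsim\sigma^{1/(\beta+1)}$. If $K\le N$, then

$$R\gtrsim\frac1N+\sigma^2K^q+\frac{\min(1,\gamma)^\omega}K. \tag{4.2}$$

Here, when $K<C_0$, the second term is dominated by the third, since $\gamma\ge\sigma$ and $\omega\le1$.

For $\gamma\ge1$, (4.2) again gives $R\gtrsim\sigma^{1/(\beta+1)}$. For $\gamma<1$ it gives

$$K\lesssim(R/\sigma^2)^{1/q},\qquad R\gtrsim(\sigma\sqrt N)^\omega K^{\beta\omega-1}.$$

As $\beta\omega<1$, we may insert the first bound into the second. Raising the result to the power $2q(q+p-1)$ yields

$$R^{\,2q^2+3pq-2q+p}\gtrsim\sigma^{4q+2p}N^{q(2-p)}.$$

This says that $R\gtrsim\sigma^r(N\sigma^r)^s$. The last inequality in (4.1) follows by considering $N\sigma^r\le1$ and $N\sigma^r>1$ separately. **Q.E.D.**

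### 4.1. Discretization error and propagated noise

**Proof.** (Theorem 4.2(i) and (ii)) Suppose that $v\in Y_n$ and $\|v-f_*\|^2\le1/N$. On each cell the integral of $v^2$ is at most $4/N$, so $|v|\lesssim1$ and $|v'|\lesssim N$. The value $v(1/3)$ differs by at least $1/2$ from one of the one-sided limits of $f_*$. Thus $|v-f_*|\ge1/4$ on an interval of length $\gtrsim1/N$, which proves (i). In view of (i), we may assume $N\ge k+2$ in the rest of section 4.

For (ii), let $h=\lceil C_1N/K_0\rceil/N$, where $C_1\ge1$ is chosen below and $C_0$ is large compared with $C_1$. The $k$th difference of the hat function on $h\mathbb Z$ is supported on an interval of length $(k+2)h$ and is orthogonal to polynomials of degree less than $k$. Take $M\asymp1/h$ of its translates by multiples of $h$, with non-overlapping supports in $[0,1]$. They belong to $Y_n$. By Lemma 3.1, every $\phi$ in their span satisfies

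$$\|A\phi\|\asymp h^\beta\|\phi\|,\qquad \|A^*A\phi\|\lesssim h^{2\beta}\|\phi\|,\qquad |D\phi|^2=\frac{\|\phi'\|^2}N\lesssim\frac{\|\phi\|^2}{Nh^2}.$$

Since $b_0^2N=\sigma^2K_0^{q+1}$, we get $\kappa\sigma^2|D\phi|^2\le C(K_0h)^{-q-1}\|A\phi\|^2$. Choose $C_1$ so that the right side is at most $\|A\phi\|^2/2$. If $\|A\phi\|=1$, Gaussian integration by parts and (3.6) give

$$\big\langle\mathbb E[\hat u\langle\varepsilon,A\phi\rangle],A^*A\phi\big\rangle=\sigma^{-1}\,\mathbb E\operatorname{Var}_\nu\langle Au,A\phi\rangle\ge\sigma/2.$$

Hence $\|\mathbb E[\hat u\langle\varepsilon,A\phi\rangle]\|\gtrsim\sigma h^{-\beta}$. Choose $\phi_1,\dots,\phi_M$ in the span so that the $A\phi_i$ are orthonormal. Bessel's inequality for the centred orthonormal variables $\langle\varepsilon,A\phi_i\rangle$ gives $R(f)\gtrsim M\sigma^2h^{-2\beta}\asymp\sigma^2K_0^q$. **Q.E.D.**

### 4.2. Blurring on fine meshes

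**Proof.** (Theorem 4.2(iii)) Put $T=\sigma^{-2}K^{-q}$. If $K\ge C_0$ and $K\ge T$, the claim follows from (ii). Otherwise $K\lesssim T$, and (3.7) and (3.12) give

$$\mathbb E\,t\cdot\mu\le C_2T+\sum_j\Lambda(t_j),\qquad t\in\mathbb R^N. \tag{4.3}$$

Let $w=\delta/K$, where $\delta\le1/3$ is a small constant. By (i) we may assume $w\ge1/N$. Let $\Delta(v)$ be the mean of $v$ over $(1/3,1/3+w)$ minus its mean over $(1/3-w,1/3)$. Then $\Delta(\hat u)=a\cdot\mu$, where the numbers $a_j=\Delta(\chi_j)$ lie in $[0,1]$ and at most $4Nw$ of them are nonzero.

Suppose that $R(f_*)\le w/8$. Since $|\Delta(\hat u)-1|\le\sqrt{2/w}\,\|\hat u-f_*\|$, we have $\mathbb E\,a\cdot\mu\ge1/2$. Take $t=4C_2Ta$ in (4.3). By (2.3), $bT\le1/\gamma$. So $b|t_j|\le1/2$ if we fix $\Gamma=\max(1,8C_2)$. We obtain

$$T\lesssim b^2T^2Nw\le TKw=\delta T.$$

This is impossible for small $\delta$. Hence $R(f_*)>w/8$. **Q.E.D.**

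### 4.3. Loss of narrow features on coarse meshes

To reproduce several nearby jumps, the forces must be large and must alternate in sign. Identity (3.5) limits how quickly they can do so.

**Proof.** (Theorem 4.2(iv)) Let $w=\delta\gamma^\omega/K$, where $\delta$ is a small constant chosen after $\Gamma$. By (i) we may assume $w\ge1/N$. Put $a=1/(k+3)$ and

$$J_i=\big[\tfrac13+iw,\ \tfrac13+(i+1)w\big)\quad(0\le i\le k+2),\qquad f=a\sum_{i\text{ odd}}1_{J_i}\in\mathcal B.$$

Let $U$ be the union of the cells that meet one of the $J_i$. It is an interval of length $\lesssim w$. For $I_j\subset U$, let $\tilde\chi_j$ be $\chi_j1_U$ minus its projection in $L^2(U)$ onto the polynomials of degree less than $k$. By Lemma 3.1(ii),

$$\|A\tilde\chi_j\|^2\lesssim w^q,\qquad \|A(\tilde\chi_j-\tilde\chi_l)\|^2\lesssim w^{2\beta}|j-l|/N.$$

Comparison with Brownian motion, by (F4), gives $\mathbb E\max_j|\langle\varepsilon,A\tilde\chi_j\rangle|\lesssim w^{q/2}$.

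Suppose that $R(f)\le a^2w/64$. By Markov's inequality there is a realization of the noise for which

$$\|\hat u-f\|^2<a^2w/16,\qquad \max_j|\langle\varepsilon,A\tilde\chi_j\rangle|\lesssim w^{q/2}. \tag{4.4}$$

Each $J_i$ then contains a point where $|\hat u-f|<a/4$. Between successive points, $\hat u$ alternately rises and falls by at least $a/2$. So there are cells in $U$ with indices $j_0<\dots<j_{k+1}$ such that

$$(-1)^i\mu_{j_i}\ge a/(4Nw).$$

By (2.3), $bNw\le\delta\gamma^{1+\omega}$. So the right side exceeds $100b$ when $\delta$ is small. Lemma 3.2(i) and the definition of $\mathcal V_p$ now give

$$(-1)^i\theta_{j_i}\ge\Theta:=0.9\,V'\Big(\frac a{400Nw}\Big)\gtrsim\max\big\{b^{-1},\ b^{-p}(Nw)^{1-p}\big\}.$$

Let $c_0,\dots,c_{k+1}$ be the coefficients of the divided difference on the nodes $j_0,\dots,j_{k+1}$, scaled so that $\sum|c_i|=1$ and $c_0>0$. They alternate in sign and annihilate polynomials of degree at most $k$. By Lemma 3.1(iii), the function $\phi=\sum c_i\chi_{j_i}$ lies in $Y_n$, is supported in $U$ and equals $\sum c_i\tilde\chi_{j_i}$. Also $|\phi|\le1$, so $\|A^*A\phi\|\lesssim w^{2\beta+1/2}$. From (3.5) and (4.4),

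$$\Theta\le\theta\cdot D\phi\lesssim\sigma^{-2}w^q+\sigma^{-1}w^{q/2}.$$

On the other hand, (2.3) and $L\ge1$ give

$$\sigma^{-2}w^q\,b^p(Nw)^{p-1}\le(Kw)^{q+p-1}\gamma^{p-2}=\delta^{q+p-1},$$

$$\sigma^{-1}w^{q/2}\,b\le(Kw)^{q/2}\le(\delta\Gamma)^{q/2}.$$

Thus $\Theta\lesssim\sqrt\delta\,\Theta$, which is impossible for small $\delta$. Hence $R(f)>a^2w/64$. **Q.E.D.**

## 5. Attaining the lower bound

**Theorem 5.1** *Let $A$ have order $\beta$, let $1\le p\le2$, and let $r$ be given by (1.2). For all sufficiently small $\sigma$, take $N=\lceil\sigma^{-r}\rceil$ and*

$$V(x)=|x/b|^p,\qquad b=N^{-1/2}\sigma^{1+(r-2)(\beta+1)/q}.$$

*This is the $p$-variation prior with $\alpha_n\asymp\sigma^{r(p+q-1)-2}$. Its CM estimate satisfies $R(\mathcal B)\lesssim\sigma^r$.*

The theorem follows from a general estimate.

**Proposition 5.1** *If $V\in\mathcal V$, $N\ge k+2$ and $K\le N$, then*

$$R(\mathcal B)\lesssim\frac1N+\sigma^2K^{2\beta}(K+\log N)+\sigma^2N^{2\beta}(1+V(1)). \tag{5.1}$$

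**Proof.** Given $f\in\mathcal B$, take $g\in Y_n$ from Lemma 3.1(iv) with $h=1/N$. By Lemmas 3.3 and 3.1(i), the CM estimates for $f$ and $g$ with the same noise differ in $L^2$ by at most $CN^\beta\|A(f-g)\|\lesssim N^{-1/2}$. So $R(f)\lesssim R(g)+1/N$, and from now on the data are generated by $g$. Superadditivity of $V$ on $[0,\infty)$ and (2.1) give

$$G:=\sum_jV(D_jg)\lesssim V(1).$$

**Bias.** Let $\varepsilon_n$ be the projection of $\varepsilon$ onto $X_n$. The function $F(x)=\mathbb E\,\Phi(x,\varepsilon_n)$ is even and convex, so $F\ge F(0)$. Apply Jensen's inequality to $\Phi(\pm Dg,\varepsilon_n)-\Phi(0,\varepsilon_n)$, add the two bounds, and use (2.2). This gives $F(Dg)\le F(0)+G$. Since $y=Ag/\sigma+\varepsilon_n$, (3.2) yields

$$\mathbb E[\Phi(a,y)-\Phi(0,y)]=F(Dg+a)-F(Dg)\ge-G,\qquad a\in\mathbb R^N.$$

First take $a=-\mathbb E\theta/\kappa$ and use (3.3). Then take $a=D(\mathbb E\hat u-g)$ and use (3.2) and (3.4). The results are

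$$|\mathbb E\theta|^2\le2\kappa G,\qquad \|A(\mathbb E\hat u-g)\|^2\le2\sigma^2G. \tag{5.2}$$

By Lemma 3.1(i), $\|\mathbb E\hat u-g\|^2\lesssim\sigma^2N^{2\beta}G$.

**The number of large increments.** Let $S=\{j:\lambda_j\ge100b\}\cup\{N\}$. This set depends on the data. We claim that

$$\mathbb E|S|\lesssim1+G+Ne^{-cL}. \tag{5.3}$$

Fix $j$ and a window of $\ell=\max(\lfloor L\rfloor,k+1)$ consecutive indices containing $j$. Let $a$ be the orthogonal projection of the unit vector $e_j$ onto the polynomials of degree at most $k$ on this window. Such polynomials satisfy $\max_iQ(i)^2\lesssim\ell^{-1}\sum_iQ(i)^2$, so $|a|^2\lesssim1/\ell$.

By Lemma 3.1 there is $\phi\in Y_n$ with $D\phi=e_j-a$, $|\phi|\lesssim1$ and $\|A\phi\|^2\lesssim K^{-q}\le\sigma^2/(b^2L)$. By (3.5),

$$\theta_j=\theta\cdot a+\sigma^{-1}\langle y-A\hat u/\sigma,A\phi\rangle.$$

Lemma 3.3 shows that $b\theta_j$ is $CL^{-1/2}$-Lipschitz in $y$. By (F4), the event $b|\theta_j-\mathbb E\theta_j|>1/2$ has probability at most $2e^{-cL}$. By (5.2), at most $CG$ indices have $b|\mathbb E\theta_j|\ge0.4$. Since $\lambda_j\ge100b$ implies $b|\theta_j|\ge0.9$, (5.3) follows.

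**Variance.** Let $\Sigma$ be the covariance operator of $\nu$ on $L^2(0,1)$. The Jacobian of $\hat u$ is $\Sigma A^*/\sigma$, and (3.6) shows that $A\Sigma^{1/2}$ has operator norm at most $\sigma$. By (F4),

$$\mathbb E\|\hat u-\mathbb E\hat u\|^2\le\mathbb E\operatorname{tr}\Sigma.$$

We estimate the trace for fixed data, so that $S$ is fixed. By (3.6),

$$\operatorname{Var}_\nu\langle u,\psi\rangle\le\sigma^2\sup_{0\ne v\in Y_n}\frac{\langle v,\psi\rangle^2}{\|Av\|^2}.$$

This is $\lesssim\sigma^2N^{2\beta}$ for every unit vector $\psi$. It is $\lesssim\sigma^2K^{2\beta}$ for $\psi(x)=\cos(\pi ix)$ with $0\le i\le K$, since these functions have extensions to $\mathbb R$ with $H^\beta$ norm $\lesssim K^\beta$. Let $\mathcal F$ be the span of these cosines and of the ramps $\chi_j$, $j\in S$. Then

$$\operatorname{tr}\Sigma\lesssim\sigma^2K^q+\sigma^2N^{2\beta}|S|+E_\nu\operatorname{dist}(u,\mathcal F)^2. \tag{5.4}$$

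Divide $\{1,\dots,N\}$ into $\lfloor K\rfloor$ blocks $B$ of consecutive indices with $|B|\asymp L$, and put

$$W_B=\max_{i\in B}\Big|\sum_{j\in B\setminus S,\ j\le i}D_ju\Big|.$$

Let $v=\sum_{j\notin S}(D_ju)\chi_j$, and let $\tilde v$ interpolate $v$ linearly between the ends of the blocks. Then $\|v-\tilde v\|^2\lesssim K^{-1}\sum W_B^2$ and $\|\tilde v'\|^2\lesssim K\sum W_B^2$. The distance from $\tilde v$ to the span of the cosines is at most $\|\tilde v'\|/(\pi K)$. Using (F2), we get

$$E_\nu\operatorname{dist}(u,\mathcal F)^2\lesssim K^{-1}\sum_B(E_\nu W_B)^2. \tag{5.5}$$

The variables $W_B$ depend only on the first $N-1$ increments. Under $\Pi$, the joint density of these increments is at most $C\sqrt N$ times that of independent variables with density proportional to $e^{-V}$. This is because $p_0(0)\asymp1/(b\sqrt N)$, as shown in the proof of Lemma 3.4.

For independent increments the $W_B$ are independent. Lévy's inequality for symmetric sums then gives $Ee^{tW_B}\le4\exp(Cb^2t^2L)$ for $0\le bt\le1/2$. By (F3), whenever $0\le bt_B\le1/2$,

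$$\sum_Bt_BE_\nu W_B\le H+C(K+\log N)+Cb^2L\sum_Bt_B^2.$$

The definition of $S$ gives $E_\nu W_B\lesssim bL$. So we may take $t_B=cE_\nu W_B/(b^2L)$ with $c$ small, and obtain

$$\sum_B(E_\nu W_B)^2\lesssim b^2L(H+K+\log N)\le\sigma^2K^q(H+K+\log N).$$

By (3.9), $\mathbb EH\lesssim G+K$. Combine these bounds with (5.3)–(5.5), and note that $N^qe^{-cL}\lesssim K^q$. This proves (5.1). **Q.E.D.**

**Proof.** (Theorem 5.1) Here $K=\sigma^{(r-2)/q}$. From (1.2) we have $2/(q+1)\le r<2/q$. Hence $\log N\lesssim K\le N$ and $\sigma^2N^{2\beta}\lesssim\sigma^r$. Moreover $\sigma^2K^q=\sigma^r$, and (1.2) gives

$$V(1)=b^{-p}\asymp\sigma^{-p(r(2q+1)-2)/(2q)}=\sigma^{rq-2}.$$

So every term in (5.1) is $\lesssim\sigma^r$. The order of $\alpha_n$ follows from $\alpha_n=N^{1-p}b^{-p}$. **Q.E.D.**

**Remark 5.1** For small $\sigma$, every affine estimate has worst-case error $\gtrsim\sigma^{1/(\beta+1)}$ on $\mathcal B$. This includes the CM estimate for any Gaussian prior. The argument is classical; see [10] for $A=I$.

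Take the $M\asymp1/h$ translates from section 4.1 with $h=\sigma^{1/(\beta+1)}$, scaled to have variation $2$. Choose one at random and give it a random sign. The covariance of this random function is $\asymp h^2$ times the projection onto their span. The average error of an affine estimate depends only on the first two moments, so it is at least the Bayes error for the centred Gaussian law with this covariance. That error is $\gtrsim M(h^{-2}+h^{2\beta}/\sigma^2)^{-1}\asymp h$.

## 6. The step function

### 6.1. The model problem

The functions used in section 4.3 become narrower as the noise decreases. We now fix the unknown to be $f_*$ and take $A=I$. This is a white noise version of the pixel measurement in [14]. Here $q=1$ and $\gamma=\sigma\sqrt N$.

**Theorem 6.1** *Let $A=I$, $0<\sigma\le1$ and $N\ge2$.*

*(i) For every $V\in\mathcal V$ with $K\le N$,*

$$R(f_*)\gtrsim\frac1N+\sigma^2K+\frac{\min(1,\sigma^2N)}K. \tag{6.1}$$

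*(ii) For the TV prior $V(x)=\alpha|x|$ with $1\le\sqrt N/(\alpha\sigma)\le N$, the reverse inequality also holds. In this case $K=\sqrt N/(\alpha\sigma)$.*

*(iii) For each $N$,*

$$\inf_{V\in\mathcal V}R(f_*)\asymp\frac1N+\min\big(\sigma^2\sqrt N,\ \sigma\big). \tag{6.2}$$

*The TV prior with $\alpha=\max(1/\sigma,\sqrt N)$ attains this order. The minimum of (6.2) over $N$ has order $\sigma^{4/3}$, and as $\sigma\to0$ this order is attained exactly when $N\asymp\sigma^{-4/3}$.*

### 6.2. Proof of the error formula

**Proof.** (i) By Theorem 4.2(i)–(iii), it remains to show that $R(f_*)\gtrsim\gamma^2/K$ when $\gamma\le\Gamma$. Note that for $K<C_0$ the last term of (6.1) dominates $\sigma^2K$. We may assume that $L$ exceeds a large constant, since otherwise $\gamma^2/K\lesssim1/N$.

Let $U$ be the union of the cells meeting $(1/3-1/K,\,1/3+1/K)$. Its length is at most $4/K$. For $I_j,I_l\subset U$, the number $|\langle\varepsilon,\chi_j-\chi_l\rangle|$ is bounded by the oscillation on $U$ of the Brownian motion whose derivative is $\varepsilon$. With probability at least $1/2$, this oscillation is at most $CK^{-1/2}$. We show that on this event $\|\hat u-f_*\|^2>\delta\gamma^2/K$ for a small constant $\delta$.

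Suppose not, and put $w=32\delta\Gamma^2/K$. Then $\hat u\le1/4$ somewhere in $(1/3-w,1/3)$, and $\hat u\ge3/4$ somewhere in $(1/3,1/3+w)$. So, for small $\delta$, some cell $I_l\subset U$ has

$$\mu_l\ge\frac1{4Nw}\ge\frac b{128\,\delta\,\Gamma^3}\ge10^5b.$$

By Lemma 3.2(i), $\theta_l\ge0.9\,V'(1000b)$. For every $I_j\subset U$, identity (3.5) with $\phi=\chi_l-\chi_j$, together with (2.3), gives

$$b|\theta_l-\theta_j|\le2\sqrt\delta+CL^{-1/2}\le0.1.$$

Since $V'(1000b)\ge1/b$, Lemma 3.2(ii) shows that $\mu_j\ge cb$ in every cell of $U$. The constant $c$ does not depend on $\delta$.

If $K=1$, then $U=[0,1]$, and this contradicts $\sum_j\mu_j=0$. If $K>1$, then $Nb=\gamma K$. So $\hat u'\ge c\gamma K$ on $(1/3-1/(3K),1/3)$, where $f_*$ vanishes. Therefore $\|\hat u-f_*\|^2\ge c'\gamma^2/K$ with $c'$ independent of $\delta$. Taking $\delta<c'$ gives a contradiction.

(ii) If $N$ is bounded by a constant, the claim reads $R(f_*)\lesssim1$. This holds because $\hat u(0)=0$ and $\hat u/\sigma$ is $1$-Lipschitz in $y$, a bound that uses only the convexity of $\Phi$. If $\gamma\ge1$, the claim follows from (3.12). So let $N$ be large and $\gamma\le1$.

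Let $g$ be the nodal interpolant of $f_*$. Its only nonzero increments are $+1$ at an index $j_+$ and $-1$ at an index $j_-$. Thus $\mathcal E(g)\le2\alpha$ and $\|f_*-g\|^2\le2/N$.

The term $2\alpha$ in (3.8) is too large to keep, and we cancel it by tilting the prior near the jumps. Put $\ell=\lceil L/8\rceil$, and let $J$ be the union of the two disjoint windows $|j-j_\pm|<\ell$. Define

$$t_j=\pm\alpha\Big(1-\frac{|j-j_\pm|+1}\ell\Big)\quad\text{for }|j-j_\pm|<\ell,\qquad t_j=0\quad\text{for }j\notin J.$$

For the TV prior, $\Lambda(t)=-\log(1-t^2/\alpha^2)\le-\log(1-|t|/\alpha)$ when $|t|<\alpha$. So

$$\sum_j\Lambda(t_j)\le4\log(\ell^\ell/\ell!)\le4\ell.$$

Take $\zeta$ from Lemma 3.5 with this $J$. The vectors $t$ and $\zeta$ have disjoint supports, so (3.7) applied to $t+\zeta$ gives

$$\mathbb E[H-\zeta\cdot\mu]\ge\mathbb E\,t\cdot\mu-C(K+L).$$

We have $t\cdot Dg=2\alpha-2\alpha/\ell$. Successive values of $t_j$ differ at no more than $4\ell$ places, and by at most $\alpha/\ell$. Summation by parts therefore gives

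$$|t\cdot D(\hat u-g)|\lesssim\alpha\sqrt{N/\ell}\,\|\hat u-g\|\lesssim\alpha\sqrt K\,\|\hat u-g\|.$$

Insert these estimates in (3.8). The terms $2\alpha$ cancel, and $R=R(f_*)$ satisfies

$$R\lesssim\frac{\sigma^2\alpha}L+\sigma^2\alpha\sqrt K\big(\sqrt R+N^{-1/2}\big)+\frac1N+\sigma^2(K+L).$$

Since $\alpha=L/\gamma$ and $\gamma^2=\sigma^2N$, we have $\sigma^2\alpha/L=\gamma/N$, $\sigma^2\alpha\sqrt K=\gamma/\sqrt K$ and $\sigma^2L=\gamma^2/K$. Solving the inequality gives $R\lesssim1/N+\sigma^2K+\gamma^2/K$.

(iii) For $K\le N$, the lower bound follows from (6.1) and the inequality of arithmetic and geometric means. For $K>N$, Theorem 4.2(i) and (ii) give $R(f_*)\gtrsim1/N+\sigma^2N$, which suffices. The stated value of $\alpha$ has $K=\min(\sqrt N,1/\sigma)$, so (ii) gives the upper bound. The last claim follows by minimizing the right side of (6.2). **Q.E.D.**

### 6.3. Discussion

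Formula (6.2) describes what happens when the mesh is refined at a fixed small noise level, with $\alpha$ chosen as well as possible on each mesh.

| Mesh | Error for $f_*$ | Effect of refinement |
|---|---|---|
| $N\le\sigma^{-4/3}$ | $1/N$ | The error decreases |
| $\sigma^{-4/3}\le N\le\sigma^{-2}$ | $\sigma^2\sqrt N$ | The error increases |
| $N\ge\sigma^{-2}$ | $\sigma$ | The order no longer changes |

In the first range the CM estimate is as accurate, up to a constant, as the best approximation of $f_*$ in $Y_n$. In particular, the set where $|\hat u-f_*|>1/4$ has expected length $\lesssim1/N$. In this sense the edges are preserved to within a bounded number of cells. In the last range the parameter in Theorem 6.1(iii) is $\alpha_n=\sqrt{n+1}$, the scaling that produces the Brownian bridge in [14]. The loss of accuracy thus begins well before that regime is reached.

The results are restricted to one dimension, uniform meshes and parameters that do not depend on the data. Over $\mathcal B$ we have determined the smallest error and, for $p<2$, the order of the mesh that attains it. We have not shown that (4.1) is sharp on every other mesh.
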